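\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\again}[2]{\vskip.2cm\noindent{\bf #1\ }#2\vskip.1cm}
\def\Z{\mathbb{Z}}
\def\Q{\mathbb{Q}}
\def\id{{\rm id}}

\begin{document}

\title{\bf Optimization over Hypergraph Degree Sequences\\ is Hard for Identical Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $n$, $m$ and one univariate function $f$, we seek a $k$-uniform hypergraph with $n$ vertices and $m$ edges whose degrees maximize $\sum_i f(d_i)$. Deza, Levin, Meesum and Onn solved this problem in polynomial time for graphs. We prove that it is NP-hard for every fixed $k\geq3$, although nothing in the input distinguishes one vertex from another. For $k\geq14$ it is NP-hard even when $f$ is convex, and all optimal hypergraphs may have polynomially many distinct degrees. So the simple extremal structure known for the sum of squared degrees does not extend to general convex functions. Over $k$-partite hypergraphs, on the other hand, the convex problem always has an optimal solution with $O(\log n)$ distinct degrees, and can be solved in quasi-polynomial time.
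\end{abstract}

\section{Introduction}

A {\em $k$-hypergraph} on $[n]=\{1,\dots,n\}$ is a family $H$ of $k$-subsets of $[n]$, called edges. The {\em degree} $d_i=d_i(H)$ counts the edges that contain vertex $i$. Deza, Levin, Meesum and Onn \cite{DLMO} introduced the following problem, in which we take the functions to be given by tables of binary encoded integers.

\vskip.2cm\noindent{\bf Optimization over Degree Sequences.}
The input consists of $n,m$ and $f_1,\dots,f_n:\{0,\dots,m\}\to\Z$. Maximize $\sum_{i=1}^nf_i(d_i(H))$ over all $k$-hypergraphs $H$ on $[n]$ with $|H|=m$.

\vskip.2cm
They proved that recognizing the degree sequences of $3$-hypergraphs is NP-complete, so the problem is NP-hard for $k=3$. Onn \cite{Onn} recently proved hardness for graphs as well. Both reductions store the hard instance in the differences between the functions $f_i$.

For {\em identical} functions $f_1=\cdots=f_n=f$ the known results are positive. Polynomial time algorithms are given in \cite{DLMO} for graphs, with a faster one for convex $f$, and in \cite{KO} for a bipartite analogue. The case $f(t)=t^2$ is a classical extremal problem, solved for graphs by Ahlswede and Katona \cite{AK}, see also \cite{PPS}. For hypergraphs it was long open \cite{GLM}, until Lebedev \cite{Leb} showed that for fixed $k$ and large $n$ one of $2^{k-1}$ explicit constructions is optimal. To our knowledge, hardness for identical functions was known only when the edges must be chosen from a given host graph \cite{AS,DO}, and then it is the host that stores the instance.

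In Section 4 we determine the complexity of identical functions for all remaining $k$.

\begin{theorem}\label{main}
For every fixed $k\geq3$, optimization over degree sequences of $k$-hypergraphs is NP-hard for identical functions $f_1=\cdots=f_n$.
\end{theorem}

Convex functions might be expected to behave better. They are maximized at vertices of the degree sequence polytope, and these can be recognized in polynomial time \cite{DLMO}, so the hardness of recognizing degree sequences is no obstacle. Moreover, if $m$ is not prescribed, then the empty or the complete hypergraph is optimal. Nevertheless, in Section 5 we prove the following.

\begin{theorem}\label{convex}
For every fixed $k\geq14$, optimization over degree sequences of $k$-hypergraphs is NP-hard for identical convex functions $f_1=\cdots=f_n$.
\end{theorem}

The constructions have a structural consequence which needs no complexity assumption.

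\begin{corollary}\label{many}
For every $k\geq14$ there are $\varepsilon>0$ and instances with identical convex functions and arbitrarily large $n$, in which every optimal hypergraph has at least $n^\varepsilon$ distinct degrees. Without convexity this holds for every $k\geq3$.
\end{corollary}

Finally, in Section 6 we show that partite hypergraphs behave quite differently. Here the vertex set is split into given parts $V_1,\dots,V_k$ and each edge has one vertex in each part.

\begin{theorem}\label{partite}
Fix $k$. Over $k$-partite $k$-hypergraphs with $m$ edges, and with one convex function for each part, some optimal solution has $O(\log n)$ distinct degrees. An optimal solution can be found with $n^{O(\log n)}$ arithmetic operations.
\end{theorem}

We outline the hardness proofs. If $f$ is a maximum of several functions, then each vertex in effect chooses one of several roles. Suppose that each role is chosen a prescribed number of times. Then large linear terms make some edges compulsory, forbid others, and leave a chosen host hypergraph free. This device comes from \cite{DLMO}, where it is partly credited to Liu \cite{Liu}. The difficulty is to prescribe polynomially many multiplicities through the two numbers $n$ and $m$, and we do it recursively. Section 2 sets up the reductions, and Section 3 handles a very small number of roles. Sections 4 and 5 show, by two different mechanisms, that $t$ roles can be enforced by $t^{\beta}$ others for some $\beta<1$. The instance grows by a factor $t^{O(1)}$ in such a step, so the whole recursion has polynomial size.

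\section{Frames and forcing}

Here we define a more general problem, which allows a host and several functions, and the reductions that will remove them.

A {\em frame} $F=(G,m)$ of {\em rank} $k$ consists of a vertex set partitioned into nonempty {\em classes}, a list of {\em cells}, and a {\em count} $m$. A cell is a monomial of degree $k$ in the classes, and stands for a family of $k$-sets. For example, $X^2Y$ is the family of triples with two vertices in $X$ and one in $Y$, and it is empty if $|X|=1$. The {\em host} $G$ is the union of the cells, and $0\leq m\leq|G|$. We write $+$ for the union of edge-disjoint hypergraphs, and $GQ:=\{e\cup e':e\in G,\ e'\in Q\}$ for hypergraphs on disjoint vertex sets. All vertices of a class $X$ have the same degree in $G$, denoted $\deg X$. The {\em size} of $F$ is its number of vertices plus $|G|$. Ranks are always bounded by a constant.

An {\em objective} gives each class $X$ an integer function $f_X$, tabulated on $0,\dots,|G|$ and extended linearly on both sides. The task is to maximize $\sum_X\sum_{v\in X}f_X(d_v(H))$ over all $H\subseteq G$ with $|H|=m$. A frame is {\em complete} if it has one class $V$ and host $V^k$. Complete frames give exactly our problem with identical functions.

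We say that $F$ {\em reduces} to $F'$ if every objective for $F$ can be turned into an objective for $F'$ so that the optimal values differ by a known number. The reduction is {\em convex} if it takes convex functions to convex functions. Each elementary reduction below takes time polynomial in the sizes of the frames and the length of the objective. It increases the bit length of the function values by an additive polynomial term. So polynomially many of them can be composed. Isolated classes with the zero function can always be added, and when $F'$ has new classes we tacitly add them to $F$ first.

Suppose that $F=(G,m)$ and $F'=(G',m')$ have the same vertices, and that each class of $F'$ is a union of classes of $F$. We call the classes of $F$ {\em labels}. A {\em labeling} $\ell$ gives each vertex $v$ one of the labels contained in the $F'$-class of $v$. It is {\em correct} if each label $A$ is used exactly $|A|$ times. The labeling $\id$ gives each vertex its own class in $F$.

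Give each label $A$ a rational {\em weight} $w_A$, which is zero unless specified. Put
$$w_\ell(e):=\sum_{v\in e}w_{\ell(v)}\ ,\qquad w_\ell(H):=\sum_{e\in H}w_\ell(e)\ .$$
Let $G_+$ and $G_0$ be the sets of edges of $G'$ of positive and of zero weight under $\id$. A {\em cost} $c(\ell)$ is an affine function of the numbers of times the labels are used. The {\em score} of the pair $(\ell,H)$ is $w_\ell(H)-c(\ell)$, and we put $\sigma:=w_{\id}(G_+)-c(\id)$.

Some classes which are common to both frames and isolated in $G$ may be declared {\em clamped}. We call $H\subseteq G'$ {\em admissible} if $|H|=m'$ and each clamped vertex has the same degree in $H$ as in $G_+$.

\begin{lemma}\label{force}
Suppose that $G_0=G$ and $m'=m+|G_+|$, and that $(\ell,H)$ has score less than $\sigma$ whenever $\ell$ is incorrect and $H$ is admissible. Then $F$ reduces to $F'$. If no class is clamped then the reduction is convex.
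\end{lemma}

\begin{proof}
A correct labeling becomes $\id$ after permuting vertices within the classes of $F'$, and this preserves $G'$. Under $\id$, a set $H$ of $m'$ edges has score at most $\sigma$. Equality holds exactly when $H=G_++H_0$ with $H_0\subseteq G$ and $|H_0|=m$, and such an $H$ is admissible. So, up to permutations, these are the admissible pairs of maximum score.

Drop the constant term of $c$ and scale, so that the weights are integers and $c(\ell)=\sum_vc_{\ell(v)}$ with integers $c_A$. Let $p_A$ be the degree in $G_+$ of the vertices of $A$. For each class $X$ of $F'$ define
\begin{equation}\label{newf}
f'_X(t)\ :=\ \max_{A\subseteq X}\ \big\{\theta(w_At-c_A)+f_A(t-p_A)\big\}\ ,
\end{equation}
which is convex if all $f_A$ are. The objective value of $H$ is then
$$\max_\ell\ \Big\{\theta\cdot{\rm score}(\ell,H)+\sum_vf_{\ell(v)}\big(d_v(H)-p_{\ell(v)}\big)\Big\}\ .$$
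Take the integer $\theta$ larger than twice a bound on the absolute value of the last sum. For clamped $X$ also subtract $\theta'|t-p_X|$ from $f'_X(t)$, where $\theta'$ is larger than twice a bound on the absolute value of the whole expression. Now an optimal pair $(\ell,H)$ is admissible and has maximum score. Subject to this, it maximizes the value of $H_0$ in $F$. So the optimal values differ by $\theta\sigma$.
\end{proof}

In all applications the new count is defined as $m':=m+|G_+|$. If no classes are merged then there are no incorrect labelings, and only $G_0=G$ needs to be checked.

\begin{lemma}\label{easy}
Each of the following operations is a convex reduction.
\begin{enumerate}
\item {\em Complementing:} replace $m$ by $|G|-m$.
\item {\em Padding:} multiply each cell by a monomial in new classes that stands for a single set, these monomials all having the same degree.
\item {\em Adding idle cells:} add new classes, and new cells each of which contains a new class.
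\item {\em Enlarging:} if $|G|-m<\deg X$, add any number of vertices to $X$, keeping $m$ and the list of cells.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first use the functions $f_X(\deg X-t)$. For the second give the new classes the zero function. For the third apply Lemma \ref{force} with weight $-1$ on the new classes.

For the fourth, let the new vertices form a label of weight $-1$, and let each use of the label $X$ cost $1/(|X|+1)$. Then $G_+=\emptyset$ and $\sigma=-|X|/(|X|+1)>-1$. Using the label $X$ more than $|X|$ times gives a lower score. Using it fewer times leaves at most $|G|-\deg X<m$ edges of weight zero, so the score is at most $-1$.
\end{proof}

\section{Frames with few classes}

The next proposition is the last step of both hardness proofs.

\begin{proposition}\label{base}
Fix $k\geq3$. Consider a frame with $n$ vertices and host
$$(Z^3+ZA_1B_1+\cdots+ZA_tB_t)\,Q\ ,\qquad t\geq1\ .$$
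Here the classes $Z,A_i,B_i$ are distinct and have $N$ vertices in total, and $Q$ is a nonempty cell of degree $k-3$ whose factors are all the other classes (with $|Q|=1$ if $k=3$). Then the frame has a convex reduction to a complete frame with $(n+N^{7^t})^{O(1)}$ vertices.
\end{proposition}

\begin{proof}
Put $q:=|Q|$ and call the pairs $A_iB_i$ blocks. We always write $m$ for the current count and $N$ for the current number of vertices outside $Q$. First add an idle cell $ZA_0B_0Q$ with $|A_0|=|B_0|=N^2$. This at most cubes $N$, and afterwards $m<\deg Z$ and $N\geq5$.

\vskip.1cm\noindent{\em Step 1: merging two blocks.}
Since $m<\deg Z$, we may complement and then enlarge $Z$ to $N^6$ vertices, where $N$ keeps its value from the start of the step. Now $m\leq N^3q$. Take two blocks, say $A_1B_1$ and $A_2B_2$, and merge $A_1$ with $A_2$ and $B_1$ with $B_2$, so that they form one block. Give $A_1$ weight $1$ and $B_1$ weight $-1$. Then $G_0=G$.

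Put $a:=|A_1|$, $b:=|B_2|$ and $u:=N^6q$, so that $u>2(m+1)ab$. A labeling which uses $A_1$ and $B_2$ respectively $\alpha$ and $\beta$ times has $u\alpha\beta$ positive edges, all of weight $1$. So $m'=m+uab$. Take the cost $(m+1)(b\alpha+a\beta)$, which gives $\sigma=uab-2(m+1)ab$.

If $\alpha\beta<ab$ then the score is at most $uab-u<\sigma$. If $\alpha\beta\geq ab$ and $(\alpha,\beta)\neq(a,b)$, then $b\alpha+a\beta\geq2ab+1$ by the inequality of arithmetic and geometric means. The score is then at most $m'-(m+1)(2ab+1)<\sigma$. So Lemma \ref{force} applies. Moreover,
$$m'\ \leq\ (N^3+N^8)q\ <\ \binom{N^6-1}{2}q\ \leq\ \deg Z\ ,$$
so the step can be repeated. It replaces $N$ by at most $N^7$, and after $t$ steps the host is $(Z^3+ZAB)Q$.

\vskip.1cm\noindent{\em Step 2: merging $A,Z,B$.}
Let $\nu$ be the total number of vertices at this point. Complement, and enlarge $Z$ so that $V:=A\cup Z\cup B$ has $s:=\nu^C$ vertices. In the rest of the proof $O(\cdot)$ hides a power of $\nu$ whose exponent depends only on $k$. The constant $C$ is a multiple of $4k$, so large that all hidden factors are negligible compared with $s^{1/(4k)}$. In particular $m=O(1)$ and $q=O(1)$. Put $a:=|A|$ and $x:=|Z|=s-O(1)$.

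The new host is $V^3Q$. Give $A,Z,B$ the weights $1,0,-1$, so that $G_0=G$. If the labels $A$ and $Z$ are used $\alpha$ and $\xi$ times, then there are $R$ positive edges, of total weight $R+E$, where
$$R=q\left[\binom\alpha3+\binom\alpha2(s-\alpha)+\alpha\binom\xi2\right],\qquad
E=q\left[2\binom\alpha3+\binom\alpha2\xi\right].$$
Hence $w_\ell(H)\leq\min\{m',R\}+E$. Take the cost $s^{7/4}\alpha+s^{1/2}\xi$. Then $\sigma=qas^2/2+O(s^{7/4})>0$.

Consider a pair of score at least $\sigma$. Since $w_\ell(H)\leq3m'=O(s^2)$, we have $\alpha=O(s^{1/4})$, and so $E=O(s^{3/2})$. If $\alpha>a$ then the score is at most $\sigma+m+O(s^{3/2})-s^{7/4}<\sigma$. If $\alpha<a$ then $R\leq q(a-1)s^2/2$, since every positive edge contains a vertex labeled $A$, and again the score is below $\sigma$. So $\alpha=a$. Now the score minus $\sigma$ is at most
$$m+\Big(q\binom a2-s^{1/2}\Big)(\xi-x)\quad\mbox{if }\xi>x\ ,\qquad
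\Big(s^{1/2}-\frac{x-1}2\Big)(x-\xi)\quad\mbox{if }\xi<x\ .$$
Both bounds are negative, so the labeling is correct. By Lemma \ref{force} we reach the host $V^3Q$ with count $O(s^2)$.

\vskip.1cm\noindent{\em Step 3: absorbing the classes of $Q$.}
Suppose the host is $V^jP^iQ'$, where $P$ does not occur in $Q'$, $|V|=s+O(1)$, and the count is $O(s^{j-1})$. Put $p:=|P|\geq i$. Complement, and pass to the host $(V\cup P)^{i+j}Q'$. Give $P$ weight $j/(i+j)$ and $V$ weight $-i/(i+j)$. An edge with $i'$ vertices labeled $P$ has weight $i'-i$, so $G_0=G$. If the label $P$ is used $\alpha$ times then there are $O(\alpha^ks^{j-1})$ positive edges. In particular,
$$m'\ =\ \binom pi|Q'|\,\frac{s^j}{j!}+O(s^{j-1})\ .$$
Take the cost $s^{j-1/(2k)}\alpha$, so that $\sigma\geq-ps^{j-1/(2k)}$, and consider a pair of score at least $\sigma$. From $w_\ell(H)\leq km'=O(s^j)$ we get $\alpha=O(s^{1/(2k)})$. Hence $w_\ell(H)\leq O(s^{j-1/2})$, which forces $\alpha\leq p$. If $\alpha<p$ then at most $\binom{p-1}i|Q'|s^j/j!+O(s^{j-1})$ edges have nonnegative weight, and the others have weight at most $-1$. Then $w_\ell(H)\leq-s^j/j!+O(s^{j-1})<\sigma$. So $\alpha=p$ and Lemma \ref{force} applies.

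The new count is $O(s^{i+j-1})$, so the step can be repeated. After at most $k-3$ steps the frame is complete.
\end{proof}

\section{Identical functions over hypergraphs}

In this section frames have rank $3$ until the final step. We first show that $p$ classes can be merged into one at the price of $p-1$ auxiliary pairs of classes. We then show that $512$ such pairs can be replaced by $432$ classes. Since $432<512$, the combination lowers the number of classes.

A frame is {\em flat} if we are given distinct integer weights on its classes, such that a monomial of degree $3$ is a cell exactly when its weight is zero.

A {\em gadget} is a set of classes with a list of pairs $AB$ and triples $ABC$ of distinct classes. To {\em attach} it at a class $X$ of a frame, we add its classes as new classes, a cell $XAB$ for each pair, and a cell $ABC$ for each triple. A gadget is {\em good} if both of the following hold:
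\begin{enumerate}
\item its classes have distinct nonzero integer weights $\omega_A$, for which the monomials of degree $2$ or $3$ and of weight zero are exactly its pairs and triples;
\item its pairs and triples can be ordered so that each contains a class occurring in no earlier one.
\end{enumerate}
The {\em block} $\Gamma_0$, which consists of a single pair, is good with weights $\pm1$.

\begin{lemma}\label{flat}
Attaching a good gadget to a flat frame gives a flat frame.
\end{lemma}

\begin{proof}
By the second condition, the given weights $w$ extend to the new classes so that all new cells have weight zero. Extend $\omega$ by zero to the old classes, and use $w+K\omega$ with an integer $K>3\max|w|$. These weights are distinct. A monomial of degree $3$ has weight zero exactly when both $w$ and $\omega$ vanish on it. If such a monomial has new factors, they form a pair or a triple of the gadget. In the case of a pair, the remaining factor is an old class with the same weight as $X$, so it is $X$.
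\end{proof}

\begin{lemma}\label{merge}
Merge the classes of a flat frame $F$ into groups in any way, and let $\hat G$ be the union of the images of its cells. At each class $X$ formed from $p\geq2$ old classes, attach $p-1$ blocks whose classes have size $L$, where $L^2>2\deg_{\hat G}X$. Then $F$ reduces to the resulting frame, with a suitable count.
\end{lemma}

\begin{proof}
Give the labels their flat weights. Consider a merged class $X$ whose labels have weights $w_1<\cdots<w_p$, and put $g_h:=w_{h+1}-w_h$. For $h<p$ let $u_h$ be the number of vertices of $X$ of weight greater than $w_h$ under $\ell$, and let $u_h^0$ be this number under $\id$. In the $i$th block at $X$, give one class the weight $-(w_i+w_{i+1})/2$ and clamp it. No edge of a block has weight zero, so $G_0=G$.

An admissible $H$ has exactly $L^2u_i^0$ edges in the $i$th block. At most $L^2\min\{u_i^0,u_h\}$ of them use a vertex of $X$ of weight greater than $w_h$. So the weight of $H$ in the blocks at $X$ is at most a constant plus
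$$L^2\sum_hg_h\psi(u_h)\ ,\qquad\mbox{where}\quad\psi(u):=\sum_i\min\{u_i^0,u\}\ ,$$
with equality for $\id$ and $G_+$. The function $\psi$ is concave and its slope drops by $1$ at $u_h^0$. Writing $s_h$ for the mean of its two slopes there, we have
$$\psi(u_h)\ \leq\ \psi(u_h^0)+s_h(u_h-u_h^0)-\tfrac12|u_h-u_h^0|\ .$$
Let the cost be the sum of $L^2\sum_hg_hs_h(u_h-u_h^0)$ over all merged $X$, and put $\delta_X:=\sum_hg_h|u_h-u_h^0|$.

Order each $X$ by weight under $\ell$, and let $\ell^0$ be the correct labeling that is monotone in the same orders. Then $\sum_{v\in X}|w_{\ell(v)}-w_{\ell^0(v)}|=\delta_X$. Since $w_{\ell^0}(H\cap\hat G)\leq w_{\id}(G_+\cap\hat G)$, we get
$$w_\ell(H\cap\hat G)\ \leq\ w_{\id}(G_+\cap\hat G)+\sum_X\delta_X\deg_{\hat G}X\ .$$
Altogether the score is at most $\sigma-\sum_X\delta_X(L^2/2-\deg_{\hat G}X)$. If $\ell$ is incorrect then some $\delta_X$ is positive, so Lemma \ref{force} applies.
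\end{proof}

Next we define gadgets $\Gamma_h$, each with a coloring $\chi$ of its classes by $0$ and $1$ in which no pair or triple is monochromatic. The two classes of $\Gamma_0$ get different colors. To form $\Gamma_{h+1}$ take four colored copies of $\Gamma_h$, indexed by $u\in\Z/4\Z$, and write $A_u$ for the class $A$ in copy $u$. For each $A$ and each $u\equiv\chi(A)\pmod2$ add a class $Z_{A,u}$ of color $1-\chi(A)$, called a {\em connector}, and the triple $Z_{A,u}A_uA_{u+1}$. Each $A_u$ lies in exactly one new triple, and $\Gamma_h$ has $2\cdot6^h$ classes.

\begin{lemma}\label{good}
Every $\Gamma_h$ is good.
\end{lemma}

\begin{proof}
Suppose $\Gamma_h$ is good. Each new triple has its own connector, so $\Gamma_{h+1}$ satisfies the second condition. For the first it suffices to find weights in $\Z^4$, since we can then apply a generic integer linear functional. Denoting unit vectors by ${\bf1}_u$, give $A_u$ the weight $\omega_A{\bf1}_u$ and $Z_{A,u}$ the weight $-\omega_A({\bf1}_u+{\bf1}_{u+1})$. These weights are distinct and nonzero, and all pairs and triples have weight zero.

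Conversely, take a monomial of degree $2$ or $3$ and of weight zero. No coordinate lies in the support of exactly one factor. If there is no connector, then all factors lie in one copy and form a pair or triple of it. If there is exactly one connector $Z_{A,u}$, then the other factors must be $A_u$ and $A_{u+1}$.

Suppose there are at least two connectors. Their supports are edges of a $4$-cycle. The symmetric difference of two distinct edges is not contained in the support of any factor, so all connectors have the same $u$. Their sum is a multiple of ${\bf1}_u+{\bf1}_{u+1}$, which cannot cancel a nonzero multiple of a unit vector. So all factors are connectors with the same $u$. They give a monochromatic pair or triple of $\Gamma_h$, a contradiction.
\end{proof}

\begin{lemma}\label{compress}
Suppose that $512$ blocks, whose classes have size $L$ and occur in no other cells, are attached at a class $X$ with $|X|\leq L$. Then the frame reduces to one in which these blocks are replaced by a single copy of $\Gamma_3$, whose $432$ classes have size $O(L)$.
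\end{lemma}

\begin{proof}
As $512=8^3$, it suffices to prove the following for $h=0,1,2$. Eight copies of $\Gamma_h$ at $X$ with the same class sizes, all between $L$ and $C_hL$, can be replaced by one copy of $\Gamma_{h+1}$ with class sizes between $L$ and $C_{h+1}L$. Here the $C_h$ are constants and $C_0=1$.

Split the eight copies into four couples and merge each couple class by class. This gives the four copies of $\Gamma_h$ in $\Gamma_{h+1}$. Add the connectors as clamped classes of size $DL$, where $D$ is a constant chosen below. The class $A_u$ has $2|A|$ vertices and two labels. Give the label from the first copy of the couple weight $\omega_A$, and the other one weight $0$. The $\omega$-weight of a nonempty proper part of a pair or triple is nonzero. Hence an edge in a merged cell has weight zero exactly when its labels come from one copy.

Call the heavier of the two labels {\em upper}, and suppose it is used $|A|(1+x_{A,u})$ times, where $|x_{A,u}|\leq1$. The total weight of the positive edges in the merged cells is a multilinear polynomial in the $x_{A,u}$ with coefficients $O(L^3)$. It is therefore at most its affine part plus $C'L^3\sum x_{A,u}^2$, for a constant $C'$ independent of $D$.

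Consider a cell $Z_{A,u}A_uA_{u+1}$, and put $g:=|\omega_A|\geq1$, $x:=x_{A,u}$ and $y:=x_{A,u+1}$. Choose the weight of the connector so that the edges with two upper labels have weight $g/2$. The other edges of the cell have weight at most $-g/2$, so $G_0=G$. An admissible $H$ has exactly $\mu:=DL|A|^2\geq DL^3$ edges in this cell, and at most $\mu\min\{1,(1+x)(1+y)\}$ of them are positive. So its weight in the cell is at most $g\mu\big(\frac12+\min\{0,x+y+xy\}\big)$. We claim that
\begin{equation}\label{rect}
\min\{0,x+y+xy\}\ \leq\ \frac{x+y}4-\frac{x^2+y^2}{16}\ .
\end{equation}
Indeed, $s:=x+y$ satisfies $|s|\geq s^2/2$. If $s\geq0$ then the left side is at most $\frac18(s+xy)\leq\frac s4-\frac18\big(\frac{s^2}2-xy\big)$, which is the right side. If $s<0$ then it is at most $s+xy\leq\frac s4-\frac38s^2+xy\leq\frac s4-\frac14(x^2+y^2)$.

Let the cost be the sum of all terms linear in the $x_{A,u}$ in these bounds. The bounds are tight for $\id$ and $G_+$, so the score is at most $\sigma-(D/16-C')L^3\sum x_{A,u}^2$. Choose $D>16C'$ and apply Lemma \ref{force}.
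\end{proof}

A {\em $t$-fan} is a frame with host $X^3+XA_1B_1+\cdots+XA_tB_t$ and no other classes, in which all $A_i,B_i$ have the same size. Merging all classes in Lemma \ref{merge}, with $L:=n$, gives the following.

\begin{corollary}\label{tofan}
A flat frame with $r\geq2$ classes, $n$ vertices and at least one cell reduces to an $(r-1)$-fan with at most $2rn$ vertices.
\end{corollary}

\begin{lemma}\label{fan}
For $t\geq2$, a $t$-fan with $n$ vertices reduces to a $t'$-fan with $nt^{O(1)}$ vertices, where $1\leq t'\leq866\,t^{0.98}$.
\end{lemma}

\begin{proof}
Put $h:=\lceil\log_{513}t\rceil$ and add idle blocks so that there are $513^h$ blocks of equal size. Let $U_0:=\Gamma_0$, and let the gadget $U_{i+1}$ be obtained from $U_i$ by attaching $\Gamma_3$ at each of its classes. Then $U_i$ has $2\cdot433^i$ classes. For $i=0,\dots,h$ we reach a frame consisting of the cell $X^3$ and of $513^{h-i}$ copies of $U_i$ attached at $X$, all with the same class sizes. Each such frame is flat by Lemmas \ref{flat} and \ref{good}.

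Suppose that at stage $i<h$ every class other than $X$ has size at most $S$ and degree at most $S^2$. At stage $0$ this holds with $S=n$. Split the copies into groups of $513$ and merge each group class by class. The merged classes have size at most $513S$ and degree at most $(513S)^2$. So Lemma \ref{merge} applies with $L:=1026S$, and attaches $512$ blocks at each merged class. Lemma \ref{compress} replaces them by $\Gamma_3$. This is stage $i+1$, and $S$ has grown by at most a constant factor.

At stage $h$ the frame is flat, with $1+2\cdot433^h$ classes and $nt^{O(1)}$ vertices. Apply Corollary \ref{tofan} and note that $\log433/\log513<0.98$.
\end{proof}

We are ready to prove the first theorem.

\again{Theorem \ref{main}}{For every fixed $k\geq3$, optimization over degree sequences of $k$-hypergraphs is NP-hard for identical functions $f_1=\cdots=f_n$.}

\begin{proof}
It is NP-complete to decide whether a graph $J$ on $[r]$ has a clique on $\kappa$ vertices \cite{GJ}. We may assume $1\leq\binom\kappa2\leq|J|$. The {\em clique frame} has singleton classes, host $J$ and count $\binom\kappa2$. Give every vertex the convex function $-\min\{t,1\}$. The value of $H\subseteq J$ is minus the number of vertices it covers, so the optimal value is $-\kappa$ exactly when the clique exists.

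Pad each edge $\{u,v\}$ with a new vertex $z_{uv}$. Give $v$ the weight $4^v$ and $z_{uv}$ the weight $-4^u-4^v$. A combination of powers of $4$ with coefficients in $\{-3,\dots,3\}$ vanishes only if all coefficients do, so this frame is flat. By Corollary \ref{tofan} it reduces to a $t$-fan of polynomial size.

Apply Lemma \ref{fan} as long as $t>866^{100}$. Each application replaces $t$ by at most $t^{0.99}$, so the product of all values of $t$ that occur is at most the $100$th power of the first. Hence we reach a fan of polynomial size with $t$ bounded by a constant. If $k>3$, pad it by $P^{k-3}$ with $|P|=k-3$. Proposition \ref{base} now gives a complete frame of polynomial size.
\end{proof}

\section{Identical convex functions over hypergraphs}

Clamping is not available for convex functions, so here the count is the only constraint. We first show that it can determine the multiplicities of many labels at once.

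Fix $j\geq2$ and put $\eta:=1/(8j^3)$. Let $X$ be a class of $N\geq2j$ vertices, partitioned into labels with integer weights. For a labeling and a $j$-set $S\subseteq X$, let $z(S)$ be the weight of $S$, and let $\pi(S)$ be the number of pairs of vertices in $S$ with the same label.

Let $K$ be a uniform hypergraph on other vertices, which are weighted singleton classes. We call $K$ a {\em ruler} for $X$ if its edges can be listed as $e_i$, $i_0<i\leq i_1$, in order of nonincreasing weight, so that
\begin{equation}\label{ruler}
w(e_i)\ =\ \tfrac12-i-\phi(i)+\phi(i-1)\ .
\end{equation}
Here $\phi:\{i_0,\dots,i_1\}\to\Q$ must be nonnegative, and for every labeling and every $S$ we require
$$i_0\leq z(S)\leq i_1\qquad\mbox{and}\qquad\phi(z(S))=\eta\,\pi(S)\ .$$
Since $\eta\,\pi(S)\leq1/(8j)$, the set $e_i\cup S$ has positive weight if $i\leq z(S)$ and negative weight otherwise. Let $\mu$ be the number of positive edges of $KX^j$ under $\id$. Let $T(\ell)$ be the largest total weight of $\mu$ edges of $KX^j$ under $\ell$.

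\begin{lemma}\label{gap}
If $K$ is a ruler for $X$ then there is a cost $c$ such that $T(\ell)-c(\ell)\leq T(\id)-c(\id)-\eta$ for every incorrect $\ell$.
\end{lemma}

\begin{proof}
Some heaviest choice of $\mu$ edges takes, for each $S$, the edges $e_i\cup S$ with $i_0<i\leq i_S$. Summing (\ref{ruler}) shows that $T(\ell)$ equals
\begin{equation}\label{sum}
\sum_S\Big(\tfrac12z(S)^2-\tfrac12\big(i_S-z(S)\big)^2-\phi(i_S)\Big)
\end{equation}
plus $\sum_S\big(\frac12i_0^2+\phi(i_0)-i_0z(S)\big)$. The latter sum is an affine function of the label multiplicities $q_A$.

Put $b:=\binom{N-2}{j-2}$ and $\Delta:=\sum_{v\in X}(w_{\ell(v)}-w_{\id(v)})$. As exactly $\mu$ edges are chosen, we have $\sum_S(i_S-z(S))=-\binom{N-1}{j-1}\Delta$. By the Cauchy--Schwarz inequality and $N\geq2j$,
$$\sum_S\big(i_S-z(S)\big)^2\ \geq\ \frac{j(N-1)}{(j-1)N}\,b\Delta^2\ \geq\ \frac{2j-1}{2j-2}\,b\Delta^2\ .$$
Since $\phi\geq0$, we also have $\phi(i_S)\geq\eta\,\pi(S)-\frac1{8j}(i_S-z(S))^2$. Moreover, $(1-\frac1{4j})\frac{2j-1}{2j-2}\geq1$ and $\sum_S\pi(S)=b\sum_A\binom{q_A}2$. So (\ref{sum}) is at most
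$$\frac12\Big(\sum_Sz(S)^2-b\Delta^2\Big)\ -\ \eta b\sum_A\binom{q_A}2\ ,$$
with equality for $\id$, where $i_S=z(S)$. The first term is affine in the $q_A$, because
$$\sum_Sz(S)^2\ =\ \left(\binom{N-1}{j-1}-b\right)\sum_{v\in X}w_{\ell(v)}^2+b\Big(\sum_{v\in X}w_{\ell(v)}\Big)^2\ .$$
The second is an affine function minus $\frac{\eta b}2\sum_A(q_A-|A|)^2$. Let $c$ be the sum of all the affine parts. If $\ell$ is incorrect then $\sum_A(q_A-|A|)^2\geq2$, and the lemma follows.
\end{proof}

Multiplying by a large cell makes this gap outweigh the rest of a host.

\begin{lemma}\label{amplify}
Let $K$ be a ruler for $X$, and let $G'=KX^jQ+\hat G$, where $Q$ is a cell in further classes and $X$ is the only class with more than one label. Let $m'=\mu|Q|+\hat m$ with $0\leq\hat m\leq E$ and $|\hat G|\leq E$. Suppose all edge weights have absolute value at most $\Omega$ under all labelings, and $|Q|>3E\Omega/\eta$. Then, for a suitable cost and with no clamping, every pair of maximum score has a correct labeling.
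\end{lemma}

\begin{proof}
The heaviest $\mu|Q|$ edges of $KX^jQ$ have total weight $|Q|T(\ell)+\gamma$, with $\gamma$ independent of $\ell$. Adding any $\hat m$ edges loses at most $E\Omega$. Conversely, any $m'$ edges of $G'$ can be turned into $\mu|Q|$ edges of $KX^jQ$ by at most $2E$ deletions and insertions. So the largest weight of $m'$ edges lies between $|Q|T(\ell)+\gamma-E\Omega$ and $|Q|T(\ell)+\gamma+2E\Omega$. Use $|Q|$ times the cost of Lemma \ref{gap}.
\end{proof}

Below, the vertices of a {\em matching} $M$ are always singleton classes, and $\binom Mi$ is the family of unions of $i$ edges of $M$. Our first ruler converts an arbitrary frame to one whose classes, except two, are the vertices of a matching.

\begin{lemma}\label{tomatching}
A frame of rank $j\geq2$ with $r\geq2$ classes and $m\geq1$ has a convex reduction to a frame of polynomial size with host $MX^jZ$ and no other classes, where $M$ is a matching with $r^{O(1)}$ edges.
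\end{lemma}

\begin{proof}
Adding an isolated class if necessary, assume there are at least $2j$ vertices, and let $X$ be the set of all of them. Number the classes $1,\dots,r$, and give class $a$ the weight $w_a:=2\sum_{i=1}^ja^iB^i$, where $B:=jr^j+1$. The weight of a monomial of degree $j$ is even. It determines the first $j$ power sums of the numbers of its factors, and so by Newton's identities it determines the monomial.

For each such monomial, of weight $z$ and with $\pi$ pairs of equal factors, put $\phi(z):=\eta\pi$. Put $\phi(z+1):=\eta\pi$ if the monomial is a cell, and $\phi(z+1):=\eta(\pi+1)$ if it is not. Put $\phi:=0$ elsewhere, $i_0:=0$ and $i_1:=jw_r+1$. As $0\leq\phi\leq1/4$, the numbers (\ref{ruler}) strictly decrease. Let $M$ be a new matching with edges $e_1,\dots,e_{i_1}$, and place the weight (\ref{ruler}) on one end of $e_i$. Then $M$ is a ruler for $X$.

Let $Z$ be a new class of weight $1/2$. An edge $e_i\cup S\cup\{v\}$ of $MX^jZ$ is positive exactly when $i\leq z(S)$. Under $\id$ it has weight zero exactly when $i=z(S)+1$ and $S\in G$. If $|Z|=1$ then these zero edges are obtained from $G$ by padding. Since $m\geq1$, we may then enlarge $Z$ to any size. So the given frame reduces to $(G_0,m)$ for every size of $Z$. Take $|Z|$ just above $3m\Omega/\eta$, where $\Omega=r^{O(1)}$, and apply Lemmas \ref{amplify} and \ref{force} with $\hat G=\emptyset$ and $E=m$.
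\end{proof}

Our second ruler consists of the unions of two edges of a matching, and so needs far fewer classes than it has edges. Call a matching $M$ {\em symmetric} in a frame if the host has the form $\sum_i\binom MiG^{(i)}$, where the $G^{(i)}$ avoid the vertices of $M$.

\begin{lemma}\label{shrink}
Consider a frame of rank $k\geq7$ with a symmetric matching of $4^h/2$ edges, where $h\geq1$. It has a convex reduction to a frame of rank $k$ with a symmetric matching of $4^{h'}/2$ edges, where $h'\leq0.8h+3$. The size grows by a factor $2^{O(h)}$, and the number of classes outside the matching grows by at most $3$.
\end{lemma}

\begin{proof}
Let $X$ be the vertex set of the given matching $M$, and put $j:=2$ and $L:=3^h$. Let $W$ be the set of the $4^h$ integers in $[0,L^2)$ whose ternary digits are all $0$ or $1$. This is the classical progression-free set of \cite{ET}: for $w,w'\in W$, the sum $w+w'$ lies in $2W:=\{2w:w\in W\}$ exactly when $w=w'$. With $\bar w:=(L^2-1)/2$, the map $w\mapsto\bar w-w$ pairs up the elements of $W$. Assign $W$ bijectively as weights to the singleton labels in $X$, so that every edge of $M$ has weight $\bar w$.

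We construct a ruler for $X$. For $0\leq i\leq L^2$ put $\phi(i):=\eta$ if $i\in2W$ and $\phi(i):=0$ otherwise, so that $\phi(z(S))=\eta\,\pi(S)$ always holds. Let $\rho_1>\cdots>\rho_{L^2}$ be the resulting numbers (\ref{ruler}). Let $D$ be the set of integers in $[0,L)$ with ternary digits $0$ or $2$, so that $2W=\{x+Ly:x,y\in D\}$. For $0\leq y<L$, the values of $\phi$ on $Ly,\dots,Ly+L$ depend only on which of $y$ and $y+1$ lie in $D$. So there are types $p(y)\in\{1,2,3,4\}$ and numbers $\lambda_{p,x}=O(L)$ with
$$\rho_{x+Ly}\ =\ \lambda_{p(y),x}-Ly\ ,\qquad1\leq x\leq L\ ,\quad0\leq y<L\ .$$

Put $h':=\lceil\log_4(10L)\rceil\leq0.8h+3$, and let $M'$ be a new matching with $4^{h'}/2\geq5L$ edges. For each $(p,x)$ give one edge the weight $\lambda_{p,x}+pB$, and for each $y$ give one edge the weight $-Ly-p(y)B$. Give the remaining edges weight $5B$. In $K:=\binom{M'}2$, the edges whose weight does not involve $B$ have exactly the weights $\rho_1,\dots,\rho_{L^2}$. For a suitable $B=2^{O(h)}$ all other weights exceed $|K|$ in absolute value. List the edges of $K$ by nonincreasing weight, giving these other edges the indices $i\leq0$ and $i>L^2$, and extend $\phi$ by (\ref{ruler}). Then
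$$\phi(i-1)-\phi(i)=w(e_i)+i-\tfrac12\geq0\quad(i\leq0)\ ,\qquad
\phi(i)-\phi(i-1)=\tfrac12-i-w(e_i)\geq0\quad(i>L^2)\ .$$
So $\phi$ remains nonnegative, and $K$ is a ruler for $X$.

Merge $X$ into one class, take new classes $Z$ and $P$ with $|P|=k-7$ (omitting $P$ if $k=7$), and define
$$G'\ :=\ \binom{M'}2X^2ZP^{k-7}+\hat G\ ,\qquad\hat G:=\sum_iX^{2i}G^{(i)}\ .$$
The matching $M'$ is symmetric in $G'$. Subtract $\bar w/2$ from the weight of each label in $X$, and give $Z$ weight $\bar w$. In the first part of $G'$ these changes cancel, so no edge there has weight zero. Every edge of $G$ now has weight zero. Hence $G\subseteq G_0\subseteq\hat G$.

The inclusion $G\subseteq G_0$ may be strict, so we use two reductions. The first merges no classes and uses different weights, namely $2^i$ and $-2^i$ on the ends of the $i$th edge of $M$. With these, an edge of $G_0$ has weight zero exactly when it meets $X$ in a union of edges of $M$, that is, when it lies in $G$. So by Lemma \ref{force}, $(G,m)$ reduces to $(G_0,m_0)$ for some $m_0\geq m$.

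The second reduction is from $(G_0,m_0)$ to $(G',m')$, with the weights constructed before. Here $m'=\mu|Z|+\hat m$ with $0\leq\hat m\leq E:=|\hat G|\leq|X|^k|G|$, and $\Omega=2^{O(h)}$. So Lemmas \ref{amplify} and \ref{force} apply with $|Z|=2^{O(h)}(|G|+1)$.
\end{proof}

\begin{corollary}\label{loglog}
A frame of rank $j\geq4$ with at most $r$ classes, $r\geq4$, and with positive count, has a convex reduction to a frame of rank $j+3$ and polynomial size, with $O(\log\log r)$ classes and positive count.
\end{corollary}

\begin{proof}
Apply Lemma \ref{tomatching}, and add idle cells so that the host is $MX^jZ$ with $|M|=4^h/2$ and $h=O(\log r)$. Then apply Lemma \ref{shrink} as long as $h>30$. Each application replaces $h$ by at most $0.9h$. So there are $O(\log\log r)$ applications, and the values of $h$ sum to $O(\log r)$. Together they multiply the size by $r^{O(1)}$. The last matching has constant size, and no step decreases the count.
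\end{proof}

The second theorem now follows.

\again{Theorem \ref{convex}}{For every fixed $k\geq14$, optimization over degree sequences of $k$-hypergraphs is NP-hard for identical convex functions $f_1=\cdots=f_n$.}

\begin{proof}
Take the clique frame of a graph on $[r]$, with $r$ large and with its convex objective, and pad it to rank $4$. Two applications of Corollary \ref{loglog} give a frame of rank $10$ and polynomial size with $O(\log\log\log\log r)$ classes. Lemma \ref{tomatching} gives the host $MX^{10}Z$ of rank $13$, where $M$ has $t=(\log\log\log\log r)^{O(1)}$ edges.

Pad by a singleton class $Y$ and, if $k>14$, by $P^{k-14}$ with $|P|=k-14$. Since the cell $Y^3$ is empty, the host can be written as $(Y^3+YM)Q$ with $Q:=X^{10}ZP^{k-14}$. Proposition \ref{base} applies with $N=2t+1$. As $N^{7^t}=O(r)$, it gives a complete frame of polynomial size. All the reductions used are convex.
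\end{proof}

\again{Corollary \ref{many}}{For every $k\geq14$ there are $\varepsilon>0$ and instances with identical convex functions and arbitrarily large $n$, in which every optimal hypergraph has at least $n^\varepsilon$ distinct degrees. Without convexity this holds for every $k\geq3$.}

\begin{proof}
For a frame with an objective, consider the least number of distinct pairs (class of $v$, degree of $v$) in an optimal solution. We claim that none of our reductions decreases it. This is clear for complementing, padding and adding isolated classes.

In Lemma \ref{force}, let $H$ be optimal for $F'$. After a permutation, $H=G_++H_0$ with $H_0$ optimal for $F$, and $\id$ attains the maximum in (\ref{newf}) at every vertex. Let $u,v$ lie in the same class of $F'$ and have the same degree in $H$. If their labels differed, then giving $v$ the label of $u$ would produce an optimal pair with an incorrect labeling. So they lie in the same class of $F$, and hence also have the same degree in $H_0$. This proves the claim.

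For the clique frame the number is $r$. The final frames in the proofs of Theorems \ref{main} and \ref{convex} have one class and $r^{O(1)}$ vertices, and the corollary follows.
\end{proof}

\section{Convex functions over partite hypergraphs}

Rulers rely on edges with two vertices in the same class. Here we show that without such edges nothing like Corollary \ref{many} holds for convex functions. The proof adapts the pigeonhole argument of Eisenbrand and Shmonin \cite{ES}.

\again{Theorem \ref{partite}}{Fix $k$. Over $k$-partite $k$-hypergraphs with $m$ edges, and with one convex function for each part, some optimal solution has $O(\log n)$ distinct degrees. An optimal solution can be found with $n^{O(\log n)}$ arithmetic operations.}

\begin{proof}
Among the optimal solutions choose $H$ maximizing $\Psi(H):=\sum_{i=1}^k\sum_{v\in V_i}(n+1)^{kd_v(H)+i}$. This is another objective with one convex function for each part, and its value determines the multiset of degrees in each part.

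Suppose some $V_i$ contains $s$ vertices of distinct degrees, where $2^s>(n+1)(m+1)$. Then two different subsets of these vertices have the same size and the same degree sum. Removing their intersection leaves disjoint nonempty sets $S,T$ with this property. The {\em link} of $v$ is $\{e\setminus\{v\}:v\in e\in H\}$. Fix a bijection between $S$ and $T$. Obtain $H'$ by replacing the link of each vertex of $T$ by the link of its partner in $S$, and obtain $H''$ by the opposite replacement. Both have $m$ edges.

Outside $V_i$ we have $d_v(H')+d_v(H'')=2d_v(H)$. Inside $V_i$, the degrees of $H'$ and $H''$ together form two copies of the degrees of $H$. By convexity, $H'$ and $H''$ are both optimal and $\Psi(H')+\Psi(H'')\geq2\Psi(H)$. Hence $\Psi(H')=\Psi(H)$. But the multiset of degrees in $V_i$ has changed, a contradiction. As $m\leq n^k$, the hypergraph $H$ has $O(\log n)$ distinct degrees.

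Up to permutations within the parts, there are $n^{O(\log n)}$ vectors $d\in\{0,\dots,m\}^n$ with this many distinct entries. For each of them take a subgradient $w$ of the objective at $d$, and let $H_d$ consist of the $m$ heaviest partite edges under $w$. If $d$ is the degree sequence of an optimal solution, then $w\cdot d(H_d)\geq w\cdot d$, and so $H_d$ is optimal by convexity. Output the best $H_d$.
\end{proof}

Two questions are left open by our results. The first is the complexity of identical convex functions for $3\leq k\leq13$. The second is whether Theorems \ref{main} and \ref{convex} hold when the values of $f$ are bounded by a polynomial in $n$, since our reductions only bound their bit length polynomially.

\end{document}
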